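# Sketching for Distributed Deep Learning: Local Steps and Near-Optimal Communication without Hessian Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Random sketching is a simple way to shrink the messages exchanged in distributed training. Shrivastava et al. [1] bound the communication of sketching-based distributed learning (sketch-DL) with only logarithmic dependence on the model size. They assume the Polyak–Łojasiewicz (PL) condition and a predictor Hessian of bounded effective rank, and with several local steps they obtain $\tilde O(1/(\mu^2\epsilon))$. We show that the rank assumption fails for their networks, and we analyze sketch-DL on wide deep networks without it.

With a width-independent output scaling and any number of local steps, a client needs $\tilde O(1/\mu)$ bits under PL, and $\tilde O(1/\gamma^2)$ bits under a tangent margin $\gamma$ with no PL condition. For regression on $N$ samples, long local runs lower the cost to $\tilde O(N/\vartheta)$ bits, where $\vartheta$ depends only on the angles between the clients' feature spaces. The margin bound is optimal up to logarithms, and so is the regression bound when $\vartheta$ is constant. Without the scaling we obtain larger bounds that still do not depend on the model size. The analysis covers Count-Sketch for smooth activations, Gaussian sketches for ReLU, and the reuse of one sketch in every round.

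## 1 Introduction

In distributed learning, clients improve a shared model on their own data and a server combines their updates. For large networks, sending the updates is often the main cost. Linear sketching reduces it by projecting each update from $p$ dimensions to $b\ll p$, in a form that the server can simply add.

Analyses of sketching based on smoothness lose a factor $p/b$ in the number of rounds [2], unless the updates have heavy hitters [3]. Shrivastava et al. [1] avoid this factor by assuming that $\kappa$, the ratio of the nuclear norm to the spectral norm of the predictor Hessian, is $O(1)$. Related results also rest on the sum of the absolute Hessian eigenvalues [4, 5, 6].

Three issues remain. First, for the width-$m$ networks of [1], $\kappa$ is at least of order $m$. Second, local steps worsen the guarantee of [1] from $\tilde O(1/\mu)$ to $\tilde O(1/(\mu^2\epsilon))$, although their purpose is to save communication. Third, $1/\mu$ is at least of order $N$ when a full-rank kernel is used to interpolate $N$ labels, however easy the task is.

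Our contributions, summarized in Table 1, are as follows.

1. We prove that sketch-DL on a wide network behaves like Gaussian sketching of the linearized network, even though local steps leave the sketched subspace (Theorem 1).
2. Under PL we obtain linear convergence to any prescribed accuracy, for any number of local steps, with no assumption on $\kappa$ (Theorem 2).
3. For classification we replace PL by a margin. Communication becomes polylogarithmic in both $N$ and $1/\epsilon$ (Theorem 3).
4. For regression we show that local steps remove the conditioning within clients from the communication cost, up to logarithms (Theorem 4). This can improve on the trace bounds by an unbounded factor.
5. We count bits rather than real numbers (Theorem 5) and give matching lower bounds (Proposition 2).

| Analysis | Local steps | Assumption | Communication per client |
|---|---|---|---|
| [1], Theorem 1 | $K=1$ | PL, $\kappa$ | $\tilde O((1+\kappa/\sqrt m)/\mu)$ |
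| [1], Theorem 3 | any $K$ | PL, $\kappa$, bounded gradient | $\tilde O((1+\kappa/\sqrt m)/(\mu^2\epsilon))$ |
| [4], [6] | $K=1$ | strong convexity or PL, Hessian trace bound $\mathcal T$ | $\tilde O(\mathcal T/\mu)$ |
| This work, output gain | any $K$ | PL | $\tilde O(1/\mu)$ |
| This work, output gain | any $K$ | margin | $\tilde O(\gamma^{-2})$ |
| This work, output gain | large $K$ | square loss, full-rank kernel | $\tilde O(N/\vartheta)$ |
| This work, no gain, one sketch | any $K$ | margin | $\tilde O(\gamma^{-6})$, or $\tilde O(\gamma^{-8})$ for ReLU |

**Table 1:** Comparison with earlier guarantees, which count real numbers. Our bounds hold for all sufficiently wide networks and contain no factor depending on $p$, not even a logarithm.

## 2 Related Work

**Communication-Efficient Distributed Learning.** The closest work is [1]. CORE [4] obtains the trace bound in Table 1. For quadratics it also obtains the accelerated bound $\tilde O(\sum_j\sqrt{\lambda_j/\mu})$ in terms of the Hessian eigenvalues. Chen et al. [5] extend the approach of [1] to adaptive optimizers. Akiyama [6] shows, for zeroth-order methods, that a pointwise nuclear-norm bound suffices.

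We use known ideas about unsketched local steps. A large server step combined with a small local step controls drift [7]. On quadratics, local descent minimizes a surrogate quadratic [8], and long local runs act as projections [9].

**Sketching.** Reusing one sketch confines the global model to a random subspace. Training in such subspaces was introduced in [10], studied further in [11, 12], and used for compression in [13]. Here the clients also take steps outside the subspace, and these steps must then be sketched. For linear classifiers, a count of $\tilde O(\gamma^{-2})$ randomized iterations is familiar from the sublinear perceptron [14].

**Wide Networks.** Linearization near initialization goes back to [15], and the Hessian bound used in [1] comes from [16]. We borrow the counting of ReLU sign changes from work such as [17], output scaling from [18], the tangent margin from [19], and normalized step sizes for separable data from [20].

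**Notation.** $\|\cdot\|$ is the Euclidean or spectral norm, and $\odot$ is the entrywise product. The symbols $\lesssim$ and $O(\cdot)$ hide constants that depend only on the depth and on the constants in Assumptions 3.1 and 3.2. In Theorem 2 they may also depend on $c_l,c_s$. We write $c$ for a sufficiently small and $c_0$ for a sufficiently large constant of this kind, possibly different at each occurrence. As a subscript, $c$ indexes clients. $\tilde O$ hides logarithms of the problem parameters.

## 3 Sketching for Distributed Learning

There are $C$ clients and $N$ samples $(x_i,y_i)$, with $x_i\in\mathbb R^d$ and $\|x_i\|\le\sqrt d$. Client $c$ holds $n_c\ge1$ samples, each of weight $w_i=1/(Cn_c)$. The split is arbitrary. We use the network of [1]:

$$a^0=x/\sqrt d,\qquad h^l=W^la^{l-1},\qquad a^l=\phi(h^l)/\sqrt m\quad(1\le l\le L),\qquad f(\theta;x)=\langle v,a^L\rangle .$$

All parameters $\theta=(W^1,\dots,W^L,v)\in\mathbb R^p$ are trained. Write $f_i(\theta)=f(\theta;x_i)$. The prediction is $\hat y_i=\alpha f_i$, where $\alpha\ge1$ is the *output gain*; in [1], $\alpha=1$. The loss is

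$$\mathcal L(\theta)=\frac1C\sum_c\mathcal L_c(\theta)=\sum_iw_i\,\ell(y_i,\hat y_i(\theta)).$$

**Assumption 3.1 (Activation and sketch).** One of the following holds.

* **(S)** $\phi$ is 1-Lipschitz with a Lipschitz derivative. The sketch $R\in\mathbb R^{b\times p}$ is either *dense* or a *Count-Sketch*. Dense means that $\sqrt bR$ has i.i.d. centered entries of variance one and bounded sub-Gaussian norm. A Count-Sketch has i.i.d. columns, uniform on $\{\pm e_1,\dots,\pm e_b\}$. We set $\nu=1$.
* **(R)** $\phi$ is ReLU, gradients are computed by backpropagation with $\phi'(0)=0$, and $R$ is *Gaussian*, with i.i.d. $\mathcal N(0,1/b)$ entries. We set $\nu=1/2$.

For Count-Sketch put $b_*=\min\{b,\min_i\|x_i/\sqrt d\|_4^{-4}\}$. This is at least $1$, and at least $\min\{b,d\}$ for inputs in $[-1,1]^d$. For the other sketches put $b_*=b$.

**Assumption 3.2 (Initialization).** The hidden weights are i.i.d. $\mathcal N(0,\sigma_0^2)$, with $\sigma_0$ between two positive constants. The vector $v_0$ is independent of them, and $\mathbb Ee^{\langle\alpha v_0,y\rangle}\le e^{\|y\|^2/2}$ for all $y$.

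The uniformly random unit vector $v_0$ of [1] qualifies whenever $\alpha\le\sqrt m$. For $\alpha=1$, so does $v_0\sim\mathcal N(0,I)$.

We call $F_i=\nabla f_i(\theta_0)$ the tangent features. Let $F\in\mathbb R^{N\times p}$ have rows $F_i^\top$, and let $F_{(c)}$ consist of the rows of client $c$.

### 3.1 Sketching-Based Distributed Learning

The sketches $R_0,\dots,R_{T-1}$ come from shared randomness, independent of $\theta_0$. They are either all equal (*fixed*, $J=1$) or independent (*fresh*, $J=T$). Messages are rounded to a grid of spacing $\chi\le1$.

> **Algorithm 1.** In round $t=0,\dots,T-1$:
>
> 1. Client $c$ sets $\theta_{c,0}=\theta_t$ and computes $\theta_{c,k+1}=\theta_{c,k}-\eta_{\rm local}\,\alpha^{-2}\nabla\mathcal L_c(\theta_{c,k})$ for $0\le k<K$.
> 2. It sends $(\alpha\eta_{\rm global}/C)\,R_t(\theta_{c,K}-\theta_t)$, rounded to the nearest point of $\chi\mathbb Z^b$.
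> 3. The server broadcasts the sum $u_t$ of the messages, and everyone sets $\theta_{t+1}=\theta_t+R_t^\top u_t/\alpha$.

The step sizes may depend on $\theta_t$. With $\alpha=1$ and a fixed sketch, this is the algorithm of [1] in finite precision.

### 3.2 Limitations of the Existing Analyses

**Proposition 1.** *In case (S), let $\phi$ be nonconstant and twice differentiable, and let $\|x\|=\sqrt d$. With probability tending to one as $m\to\infty$, the nuclear norm of $\nabla^2f(\theta_0;x)$ is $\Omega(\sqrt m)$.*

The proof is in Appendix B. Combined with the bound $\|\nabla^2f\|=O(1/\sqrt m)$ used in [1], it gives $\kappa=\Omega(m)$. The Hessian-based bounds in Table 1 therefore grow with the width, already for one sample.

Two further points need care. The sketching inequality in [1] applies to vectors independent of $R$, whereas gradients depend on $R$ once it is reused. This matters: with one sketch the predictions form a locally Lipschitz image of $\mathbb R^b$, which misses almost every label vector if $b<N$. Also, Count-Sketch, which is used in the experiments of [1], lacks the $O(1/\sqrt b)$ sub-Gaussian norm required by that inequality.

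### 3.3 Sketched Linearization

We replace the Hessian assumption by the following property, proved in Appendix A.

**Theorem 1.** *Let Assumptions 3.1 and 3.2 hold. Let $B\ge1$, $\omega,\delta\in(0,1)$ and $\Lambda=\log(3BNK/(\chi\delta))$. Suppose that*

$$\alpha^2b_*\ge c_0B^2\left(J\Lambda/\omega^2\right)^{1/\nu},\qquad m\ge(2\alpha bN/\delta)^{c_0}.\tag{1}$$

*There are Gaussian sketches $\tilde R_t$, independent of $\theta_0$, with the properties below. They are all equal in the fixed case. In the fresh case each is independent of everything before its round.*

*With probability at least $1-\delta$, we have $\|F_i\|\le\varrho$ for a constant $\varrho\ge1$, and $|\hat y_i(\theta_0)|\lesssim\sqrt{\log(2N/\delta)}$. On the same event, for all $i$ and every round $t$ with $\sum_{t'<t}\|u_{t'}\|\le B$:*

* *(a) $\|\nabla f_i(\theta')-F_i\|\le\omega$ for every $\theta'$ within distance $B/\alpha$ of $\theta_t$.*
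* *(b) $\|R_t\nabla f_i(\theta_{c,k})-\tilde R_tF_i\|\le\omega$ for every local iterate $\theta_{c,k}$, $k<K$, within that distance.*
* *(c) If also $\sum_{t'\le t}\|u_{t'}\|\le B$, then $|\hat y_i(\theta_{t+1})-\hat y_i(\theta_t)-\langle\tilde R_tF_i,u_t\rangle|\le\omega\|u_t\|$.*

The usual linearization in a Euclidean ball does not apply, because desketching lengthens a step by about $\sqrt{p/b}$. We use instead that short messages can lead to only $e^{Jb\Lambda}$ different models, each of which is a random network. Part (b) needs a further argument. Local steps change the gradient very little, but $\|R_t\|\approx\sqrt{p/b}$ could amplify that change without bound.

## 4 Linearization-Based Analysis for Sketching-Based Distributed Learning

Section 4.1 states three alternative assumptions. Sections 4.2 and 4.3 treat short and long local runs, and Section 4.4 counts bits.

### 4.1 Assumptions

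Each theorem uses one of the following. The parameters are deterministic, and the assumption need only hold with probability $1-\delta$.

**Assumption 4.1 (PL).** We have $|\ell'|\le c_l$ and $|\ell''|\le c_s$. With $\mathcal L^*=\inf\mathcal L$, there are $\Delta\ge1$ and $\mu\in(0,1]$ such that $\mathcal L(\theta_0)-\mathcal L^*\le\Delta$ and, at every iterate,
$$\|\nabla\mathcal L(\theta_t)\|^2\ge2\alpha^2\mu\,(\mathcal L(\theta_t)-\mathcal L^*).$$

For $\alpha=1$ these are the loss and PL assumptions of [1]. The factor $\alpha^2$ accounts for the gain.

**Assumption 4.2 (Margin).** We have $y_i=\pm1$ and $\ell(y,\hat y)=e^{-y\hat y}$. For some $\gamma\in(0,1]$ there is a unit vector $\bar\theta$ with $y_i\langle F_i,\bar\theta\rangle\ge\gamma$ for all $i$.

This loss bounds both the logistic loss and the training error from above.

**Assumption 4.3 (Regression).** We have $|y_i|\le1$ and $\ell(y,\hat y)=(\hat y-y)^2/2$, and $F$ has rank $N$. Let $H_c=F_{(c)}^\top F_{(c)}/n_c$ and
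$$A_K=\frac1C\sum_c\left[I-(I-H_c/\varrho^2)^K\right].$$
The nonzero eigenvalues of $A_K$ lie in $[\mu_K,\lambda_K]$ with $\mu_K>0$, and $\operatorname{tr}A_K\le\tau_K$.

Since $\|F_i\|\le\varrho$, we may and do take $\lambda_K\le1$ and $\tau_K\le K$.

**Common setup.** Fix $\epsilon,\delta\in(0,1)$ and put $H=\log(3N/(\epsilon\delta))$. Each theorem below specifies $\omega,B,T$ and a step parameter $\eta$. We then set
$$\chi=\min\{\eta,1\}\,\omega\sqrt\epsilon/(4C\sqrt b),$$
and require (1) together with $b\ge c_0\log(2NJ/\delta)$.

Let $t_\epsilon$ be the first $t$ at which the error is at most $\epsilon$. The error is $\mathcal L-\mathcal L^*$ in Theorem 2, and $\mathcal L$ in Theorems 3 and 4. All three theorems are proved in Appendix D.

### 4.2 Short Local Runs ($K\ge1$)

**Theorem 2.** *Under Assumption 4.1, take*
$$\eta=c,\qquad\omega=c\sqrt{\mu\epsilon},\qquad B=c_0\sqrt{\Delta/\mu},\qquad T=\lceil c_0\mu^{-1}\log(2\Delta/\epsilon)\rceil.$$
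*Let $K\eta_{\rm local}\eta_{\rm global}=\eta$ and $\eta_{\rm global}\ge1/\omega$. For a fixed sketch, also let $b\ge c_0H/(\mu\epsilon)$. With probability at least $1-3\delta$, we have $t_\epsilon\le T$ and*
$$\mathcal L(\theta_t)-\mathcal L^*\le\Delta\,e^{-\eta\mu t/8}\qquad(t\le t_\epsilon).$$

For classification, each round begins with a scalar exchange. Every client rounds $\max\{\mathcal L_c(\theta_t),\epsilon\}$ up to a power of two, and the server returns the average $\hat{\mathcal L}_t$. Before $t_\epsilon$ this satisfies $\mathcal L(\theta_t)\le\hat{\mathcal L}_t\le4\mathcal L(\theta_t)$.

**Theorem 3.** *Under Assumption 4.2, take*
$$\eta=c,\qquad\omega=c\gamma,\qquad B=c_0H/\gamma,\qquad T=\lceil c_0H/\gamma^2\rceil.$$
*Let $K\eta_{\rm local}\eta_{\rm global}=\eta/\hat{\mathcal L}_t$ and $\eta_{\rm global}\ge C/\omega$. For a fixed sketch, also let $b\ge c_0H/\gamma^2$. With probability at least $1-3\delta$, we have $t_\epsilon\le T$ and*
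$$\mathcal L(\theta_t)\le\mathcal L(\theta_0)\,e^{-\eta\gamma^2t/32}\qquad(t\le t_\epsilon).$$

For $K=1$ only the product of the step sizes matters, so the lower bounds on $\eta_{\rm global}$ impose nothing.

### 4.3 Long Local Runs

We now keep the local step constant, so that a client may run long enough to fit its own data.

**Theorem 4.** *Under Assumption 4.3, take $\eta_{\rm local}=\varrho^{-2}$ and*
$$\eta=\eta_{\rm global}=\frac{c}{\lambda_K+\tau_K/b},\quad\omega=\frac{c\sqrt{\mu_K}}{K^2},\quad B=c_0K^2\sqrt{\frac H{\mu_K}},\quad T=\left\lceil\frac{c_0\log(2KH/\epsilon)}{\eta\mu_K}\right\rceil.$$
*For a fixed sketch, also let $b\ge c_0(N+H)$. With probability at least $1-3\delta$, we have $t_\epsilon\le T$ and*
$$\mathcal L(\theta_t)\le K\mathcal L(\theta_0)\,e^{-\eta\mu_Kt/4}\qquad(t\le t_\epsilon).$$

### 4.4 Communication Efficiency

Let $\Pi_c$ be the orthogonal projection onto the span of client $c$'s tangent features. Let $\vartheta>0$ be a lower bound on the nonzero eigenvalues of $\sum_c\Pi_c$. These eigenvalues depend only on the spans, and equal one when the spans are orthogonal.

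**Theorem 5.** *On the events of Theorems 2–4, each client sends and receives $O(bT\Lambda)$ bits before $t_\epsilon$. With the smallest admissible parameters this gives:*

| | *Fresh sketches, $b=\tilde O(1)$, gain as in (1)* | *$\alpha=1$, one fixed sketch with $b_*=b$* |
|---|---|---|
| *PL* | $\tilde O(1/\mu)$ | $\tilde O(\Delta\mu^{-2}(\mu\epsilon)^{-1/\nu})$ |
| *Margin* | $\tilde O(\gamma^{-2})$ | $\tilde O(\gamma^{-4-2/\nu})$ |
| *Regression* | $\tilde O(\tau_K/\mu_K)$ | $\tilde O((K^4/\mu_K)^{1+1/\nu}/\mu_K)$ |

*Neither these bounds nor the gain depends on the width. If every nonzero eigenvalue of every $H_c$ is at least $\varrho^2/K$, one can take $\tau_K/\mu_K\le2N/\vartheta$.*

For $K=1$, the ratio $\tau_K/\mu_K$ is the trace of the Gauss–Newton matrix divided by its smallest nonzero eigenvalue. This is the bound of [4] for a linear model. Local steps can remove the small eigenvalues that make it large.

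**Proposition 2.** *Let $w_i=1/N$. Consider any protocol in which a party that knows at most $N/2$ labels receives $n$ bits and outputs a model.*

* *(a) If the model classifies all samples correctly with probability at least $1/2$ for every $y\in\{\pm1\}^N$, then $n\ge N/2-1$.*
* *(b) If it has square loss at most $\epsilon<1/(2\pi e)$ with probability at least $1/2$ for every $y\in[-1,1]^N$, then $n\ge\frac N4\log_2\frac1{2\pi e\epsilon}-1$.*

*Moreover, there are instances in which every labeling has margin $\gamma\gtrsim N^{-1/2}$. There are also instances with $\vartheta=1/2$ in which $\tau_1/\mu_1$ is arbitrarily large.*

Thus $\tilde O(\gamma^{-2})$ is optimal up to logarithms. On the second family, long local runs attain the optimal $\tilde O(N)$, while both bounds of [4] grow polynomially with the conditioning. The proofs are in Appendix E.

**Remark 4.1.** With the unit vector $v_0$ of [1], the last layer dominates the tangent features. In case (S), all results also hold for $\hat y_i=\alpha(f_i(\theta)-f_i(\theta_0))$ with $v_0\sim\mathcal N(0,I)$ and any gain, so that every layer contributes. Indeed, the factor $\alpha$ in Assumption 3.2 serves only to bound the initial predictions, which now vanish. The dependence of the local iterates on $\theta_0$ is harmless, because Lemma A.2 is uniform in $\theta'$ in case (S).

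## 5 Discussion and Conclusion

On wide networks, sketching works even though the Hessian has large effective rank. Local steps preserve linear convergence, and in regression they can bring the communication down to the counting bound.

**Limitations.** The width in (1) is a polynomial of high degree, which we have not optimized. The constants depend on the depth, and the networks stay in the kernel regime. The near-optimal bounds use fresh sketches and an output gain. For $\alpha=1$, our PL bound is larger than what [1] would give if $\kappa=O(1)$ held, and we do not know the best exponents. Count-Sketch with ReLU is not covered.

## A Sketching Guarantee

The standard tools (T1)–(T5) are stated in Appendix C. Stack the $J$ distinct sketches and multiply by $\sqrt b$ to obtain $G\in\mathbb R^{M\times p}$, where $M=Jb$. Put

$$q=10M\Lambda,\qquad\rho=\frac B\alpha,\qquad s=\frac{B}{\alpha\sqrt b},\qquad\bar\omega=\left(\frac B{\alpha\sqrt{b_*}}\right)^{\nu}.$$

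By (1), $s\le\bar\omega\le1$, and each of $q,\rho,1/s,1/\omega,N,1/\delta$ is $O((\alpha bN/\delta)^2)$. We may therefore assume that all of them are at most $m^{0.01}$, and that $m$ exceeds any given constant. An event is *typical* if it fails with probability $O(e^{-m^{0.02}})$.

The columns of $G$ are i.i.d. For a unit vector $w$, the coordinates of $G^\top w$ are centered with variance one. For dense sketches they have sub-Gaussian norm $O(1)$. For Count-Sketch they are symmetric, bounded by $\sqrt M$, and have fourth moment at most $3+b$.

In the next two lemmas fix an input and a vector $z\in\mathbb R^M$ with $\|z\|\le s$. Set $U=G^\top z$ and $\theta=\theta_0+U$. In case (R), homogeneity in the input lets us assume $\|a^0\|=1$.

Treat $v^\top$ as $W^{L+1}$ and let $D^l=\operatorname{diag}\phi'(h^l)$. Derivatives in a direction $\xi\in\mathbb R^p$ satisfy
$$\dot a^0=0,\qquad\dot h^l=\xi^la^{l-1}+W^l\dot a^{l-1},\qquad\dot a^l=D^l\dot h^l/\sqrt m,\qquad\dot h^{L+1}=\langle\xi,\nabla f(\theta)\rangle.\tag{2}$$
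A subscript $0$ denotes the same quantity at $\theta_0$.

**Lemma A.1.** *Let $\xi$ be $G^\top w$ for a fixed unit vector $w$, or an independent standard Gaussian vector. Typically, for all $l\le L$ and at both $\theta$ and $\theta_0$,*
$$\|a^l\|\lesssim1,\qquad\|\dot h^l\|\lesssim\sqrt m,\qquad\|h^l\|_\infty,\|\dot h^l\|_\infty\le m^{0.03},$$
*and in case (R) also $\|a^l\|\gtrsim1$. Moreover,*
$$\big\|\langle\xi,\nabla f(\theta)-\nabla f(\theta_0)\rangle\big\|_{L^q}\lesssim\bar\omega\sqrt q.\tag{3}$$

*Proof.* We prove the typical bounds by induction on $l$, together with
$$\|a^l-a_0^l\|\lesssim s,\qquad\|\dot a^l-\dot a^l_0\|\lesssim\bar\omega.$$

Condition on the earlier layers, and suppose that they satisfy these bounds. The tuples $(h_j,h_{0,j},\dot h_j,\dot h_{0,j})$ in layer $l$ are then i.i.d. in $j$. Their entries have $L^2$ norm $O(1)$ and sub-Gaussian norm $O(\sqrt q)$. With $a$ and $\dot a$ referring to layer $l-1$,
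$$h-h_0=W_0(a-a_0)+Ua,\qquad\dot h-\dot h_0=\xi(a-a_0)+W_0(\dot a-\dot a_0)+U\dot a.$$
The coordinates of these vectors have $L^2$ norms $O(s)$ and $O(\bar\omega)$ respectively. We claim that also
$$\big\|(\phi'(h_j)-\phi'(h_{0,j}))\,\dot h_{0,j}\big\|_{L^2}\lesssim\bar\omega.\tag{4}$$

In case (S), the left side is $\lesssim\|h_j-h_{0,j}\|_{L^4}\|\dot h_{0,j}\|_{L^4}$. A vector $X$ with i.i.d. centered coordinates satisfies
$$\mathbb E\langle X,y\rangle^4\le3(\mathbb EX_1^2)^2\|y\|^4+\mathbb EX_1^4\,\|y\|_4^4.$$
For dense sketches the product is therefore $O(s)$. For Count-Sketch, the only non-Gaussian terms are $Ua$ and $\xi a_0$. Both $\|a\|_4^4$ and $\|a_0\|_4^4$ are at most $1/b_*$ when $l=1$, and are $O(m^{-0.94})$ when $l\ge2$. The product is then $O(s\sqrt{b/b_*})=O(\bar\omega)$.

In case (R), write $(h_j,h_{0,j},\dot h_{0,j})$ as a linear image of $g\sim\mathcal N(0,I_3)$. The event $\phi'(h_j)\ne\phi'(h_{0,j})$ has probability $1/\pi$ times the angle between two coefficient vectors. This is $O(s)$, because $\|h_j-h_{0,j}\|_{L^2}\lesssim s$ and $\|h_{0,j}\|_{L^2}\gtrsim1$. The event depends only on $g/\|g\|$, which is independent of $\|g\|$, and $\dot h_{0,j}^2\lesssim\|g\|^2$. So the second moment in (4) is $O(s)=O(\bar\omega^2)$.

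Now apply (T1) to each of
$$\phi(h_j),\quad\phi(h_{0,j}),\quad\dot h_j,\quad\dot h_{0,j},\quad\phi(h_j)-\phi(h_{0,j}),\quad\phi'(h_j)\dot h_j-\phi'(h_{0,j})\dot h_{0,j}.$$
Typically each empirical second moment is within $m^{-0.4}\le s^2$ of its mean. This gives the Euclidean bounds, including the lower bounds in case (R). The sup-norm bounds follow from sub-Gaussian tails, which completes the induction.

The variable in (3) equals
$$X=\langle\xi^{L+1},a^L-a_0^L\rangle+\langle v_0,\dot a^L-\dot a_0^L\rangle+\langle U^{L+1},\dot a^L\rangle.$$
The last-layer vectors are independent of the hidden layers. By (T1) or sub-Gaussianity, for fixed $y$,
$$\|\langle\xi^{L+1},y\rangle\|_{L^q}\lesssim\sqrt q\,\|y\|+q^{3/2}\|y\|_\infty.$$
The same bound holds for $v_0$, and with an extra factor $s$ for $U^{L+1}$. On the typical event all the sup norms involved are $O(m^{-0.47})$. That event therefore contributes $O(\bar\omega\sqrt q)$ to $\|X\|_{L^q}$.

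Finally, $|X|$ is bounded by a polynomial of degree $O(L)$ in the Frobenius norms of the layers of $\theta_0,U,\xi$, where first layers enter only through their products with $a^0$. Hence $\|X\|_{L^{2q}}\le m^{O(1)}$. By Cauchy–Schwarz, the complementary event contributes at most $m^{O(1)}e^{-m^{0.02}/(2q)}\lesssim s$. ∎

**Lemma A.2.** *Let $\xi=G^\top w$ for a fixed unit vector $w$. The following hold typically.*

* *(i) $\|\nabla f(\theta)\|\lesssim1$ and $\|\nabla f(\theta)\|_\infty\lesssim m^{-0.47}$.*
* *(ii) $\|\nabla f(\theta')-\nabla f(\theta)\|\lesssim m^{-0.1}$ for all $\theta'$ with $\|\theta'-\theta\|\le\rho$.*
* *(iii) $|\langle\xi,\nabla f(\theta')-\nabla f(\theta)\rangle|\lesssim\rho$ whenever $\|\theta'-\theta\|\le\rho$. In case (S) this holds for all such $\theta'$ simultaneously. In case (R) it holds for any one prescribed measurable function $\theta'$ of $\theta$.*

*Proof.* Backpropagation reads
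$$\zeta^{L+1}=1,\qquad\beta^l=(W^{l+1})^\top\zeta^{l+1}/\sqrt m,\qquad\zeta^l=D^l\beta^l,\qquad\nabla_{W^l}f=\zeta^l(a^{l-1})^\top.$$
By (T1)–(T3), typically $\|W^l\|,\|\xi^l\|\lesssim\sqrt m$ for $2\le l\le L+1$. Thus $\beta^l=Q^lv/\sqrt m$, where $Q^l$ depends only on hidden layers and $\|Q^l\|\lesssim1$.

The vector $v=v_0+U^{L+1}$ is independent of the hidden layers of $\theta$ and $\xi$. Conditioning on those layers gives, typically,
$$\|\beta^l\|_\infty\le m^{-0.47},\qquad\|\beta^l\odot\dot h^l\|\lesssim1.\tag{5}$$
The first bound is a sub-Gaussian tail estimate. For the second, apply (T2) to $v_0$ and to $U^{L+1}$ with $Q=\operatorname{diag}(\dot h^l)Q^l/\sqrt m$. By Lemma A.1, $\|Q\|_F\lesssim1$ and $\|Q\|\lesssim m^{-0.47}$. Part (i) follows from these bounds.

Let primes denote quantities at $\theta'$. The operator-norm bounds give, by induction over layers,
$$\|h'^l-h^l\|\lesssim\rho,\qquad\|a'^l-a^l\|\lesssim\rho/\sqrt m,\qquad\|\zeta'^l\|\lesssim1,\qquad|f(\theta')-f(\theta)|\lesssim\rho.$$
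In case (S) it follows that $\|D'^l-D^l\|_F\lesssim\rho$.

In case (R), the $h^l_j$ are conditionally i.i.d. Gaussians of variance $\gtrsim1$. By a Chernoff bound, typically only $O(m^{2/3})$ of them lie in $[-m^{-1/3},m^{-1/3}]$. At most $O(\rho^2m^{2/3})$ of the others can change sign. Hence $\|D'^l-D^l\|_F\lesssim(1+\rho)m^{1/3}$.

In both cases (5) gives $\|(D'^l-D^l)\beta^l\|\lesssim m^{-0.1}$. We also have
$$\zeta'^l-\zeta^l=D'^l(\beta'^l-\beta^l)+(D'^l-D^l)\beta^l,\qquad\|\beta'^l-\beta^l\|\lesssim\frac\rho{\sqrt m}+\|\zeta'^{l+1}-\zeta^{l+1}\|.$$
Downward induction bounds both differences by $O(m^{-0.1})$, which proves (ii).

*Part (iii), case (S).* We have $\langle\xi,\nabla f(\theta')\rangle=\sum_{l\le L+1}\langle\zeta'^l,\xi^la'^{l-1}\rangle$. Replacing $a'^{l-1}$ by $a^{l-1}$ changes the sum by $O(\rho)$. Substitute $\xi^la^{l-1}=\dot h^l-W^l\dot a^{l-1}$ from (2) and regroup:
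$$\sum_{l\le L+1}\langle\zeta'^l,\xi^la^{l-1}\rangle=\dot h^{L+1}+\sum_{l\le L}\Big\langle(D'^l-D^l)\beta'^l+\tfrac1{\sqrt m}D^l(W'^{l+1}-W^{l+1})^\top\zeta'^{l+1},\ \dot h^l\Big\rangle.$$
The term $\dot h^{L+1}$ is $\langle\xi,\nabla f(\theta)\rangle$. In each inner product on the right, the second summand contributes $O(\rho)$. The first contributes at most
$$\|D'^l-D^l\|_F\big(\|\beta^l\odot\dot h^l\|+\|\beta'^l-\beta^l\|\,\|\dot h^l\|_\infty\big)\lesssim\rho.$$

*Part (iii), case (R).* The last layer contributes $\langle\xi^{L+1},a'^L-a^L\rangle=O(\rho)$. In the hidden layers, Gaussian regression gives
$$\xi^l=\frac{\langle w,z\rangle}{\sigma_0^2+\|z\|^2}\,W^l+\xi_\perp^l.$$
Here $\xi_\perp$ is independent of $\theta$ and has independent centered Gaussian entries of variance at most one. The coefficient of $W^l$ is $O(1)$.

Since $\phi(h)=\phi'(h)h$, the identity $\langle W^l,\nabla_{W^l}f(\theta)\rangle=f(\theta)$ holds at every parameter vector. Therefore
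$$\langle W^l,\nabla_{W^l}f(\theta')-\nabla_{W^l}f(\theta)\rangle=f(\theta')-f(\theta)-\langle W'^l-W^l,\nabla_{W^l}f(\theta')\rangle=O(\rho).$$
Given $\theta$, the contribution of $\xi_\perp$ is Gaussian with standard deviation at most $\|\nabla f(\theta')-\nabla f(\theta)\|$. By (ii) it is typically $O(m^{-0.07})$. This suffices, since $\rho\ge s\ge m^{-0.01}$. ∎

**Proof of Theorem 1.** Let
$$Z=\{u/(\alpha\sqrt b):u\in\chi\mathbb Z^M,\ \|u\|\le B\},\qquad\theta(z)=\theta_0+G^\top z.$$
Then $|Z|\le(3B/\chi)^M\le e^{M\Lambda}$. Fix a $1/2$-net of the unit sphere of $\mathbb R^M$ with at most $5^M$ points. We collect three estimates for $z,z'\in Z$.

First, take $\xi$ to be an independent Gaussian in (3). A standard Gaussian has $L^q$ norm of order $\sqrt q$, so $\|\nabla f_i(\theta(z))-F_i\|$ has $L^q$ norm $O(\bar\omega)$. Markov's inequality and Lemma A.2(ii) give
$$\|\nabla f_i(\theta')-F_i\|\lesssim\bar\omega\qquad\text{whenever }\|\theta'-\theta(z)\|\le\rho.\tag{6}$$

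Second, each local iterate $\theta_{c,k}$ started from $\theta(z)$ is a function of $\theta(z)$. Apply (3) and Lemma A.2(iii) to every $w$ in the net. This gives
$$\|G(\nabla f_i(\theta_{c,k})-F_i)\|\lesssim\bar\omega\sqrt q+\rho\qquad\text{whenever }\|\theta_{c,k}-\theta(z)\|\le\rho.\tag{7}$$

Third, integrate the gradient along the segment from $\theta(z)$ to $\theta(z')$. This is valid for ReLU too, because preactivations are piecewise polynomial along a segment. Minkowski's inequality and (3), with $w$ parallel to $z'-z$, give the following bound in $L^q$, and hence with high probability:
$$|f_i(\theta(z'))-f_i(\theta(z))-\langle GF_i,z'-z\rangle|\lesssim\bar\omega\sqrt q\,\|z'-z\|.\tag{8}$$

Each use of Markov's inequality, at $e$ times the $L^q$ bound, fails with probability at most $e^{-q}$. Typical events fail with smaller probability. Each of (6)–(8) involves at most $e^{5M\Lambda}$ choices of indices, so all of them hold together with probability at least $1-\delta/2$.

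Place $u_t$ in the block of $\mathbb R^M$ that belongs to $R_t$, and call the result $\bar u_t$. Then $\theta_t=\theta(z_t)$ with $z_t=\sum_{t'<t}\bar u_{t'}/(\alpha\sqrt b)$. The path condition puts $z_t$ in $Z$. By (1),
$$(\bar\omega\sqrt q+\rho)/\sqrt b\lesssim\bar\omega\sqrt{J\Lambda}\le c_0^{-\nu/2}\omega.$$
So (6)–(8) give (a)–(c) with $\omega/2$ in place of $\omega$ and $R_tF_i$ in place of $\tilde R_tF_i$.

Lemma A.2(i) at $z=0$ gives $\|F_i\|\le\varrho$ and $\|F_i\|_\infty\lesssim m^{-0.47}$. Assumption 3.2 bounds all $\hat y_i(\theta_0)=\langle\alpha v_0,a_0^L\rangle$ as claimed, except with probability $\delta/8$.

It remains to construct $\tilde R_t$. Condition on a $\theta_0$ satisfying these feature bounds. The matrix $R_tF^\top=\sum_{j\le p}(R_t)_{\cdot j}F_{\cdot j}^\top$ is a sum of independent centered vectors in $\mathbb R^{bN}$. Its covariance is the same as for a Gaussian sketch. The third moments of the summands add up to $O(N^{3/2}m^{-0.47})$.

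By (T4), it can be coupled with a Gaussian matrix of that covariance to within $\omega/2$ in Frobenius norm, except with probability $O(m^{-0.3})\le\delta/(8J)$. Draw a Gaussian sketch $\tilde R_t$ conditionally on $\tilde R_tF^\top$ being that matrix. Do this independently for the $J$ sketches. For all other $\theta_0$, draw the Gaussian sketches independently of the $R_t$. Their conditional law does not depend on $\theta_0$, which gives the stated independence. ∎

## B Dimension Dependence

**Proof of Proposition 1.** The Hessian block that couples $v$ with $W^L$ has entries
$$\frac{\partial^2f}{\partial v_j\,\partial W^L_{j'k}}=\mathbf 1_{j=j'}\,\frac{\phi'(h_j^L)\,a_k^{L-1}}{\sqrt m}.$$
Its rows are orthogonal, so its nuclear norm is $\|a^{L-1}\|\sum_j|\phi'(h^L_j)|/\sqrt m$.

Since $\phi$ is nonconstant, $\mathbb E\phi(g)^2$ and $\mathbb E|\phi'(g)|$ are positive for every nondegenerate centered Gaussian $g$, and are continuous in its variance. The law of large numbers, applied layer by layer, shows that the block has nuclear norm $\Omega(\sqrt m)$. The nuclear norm of a matrix is at least that of any submatrix. ∎

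## C Background

**(T1) Bernstein's inequalities** [21, §2.8]. If $Y_1,\dots,Y_m$ are i.i.d. with sub-Gaussian norm at most $a$, then for $0<u\le a^2$,
$$\Pr\Big(\Big|\tfrac1m\textstyle\sum_jY_j^2-\mathbb EY_1^2\Big|>u\Big)\le2e^{-cmu^2/a^4}.$$
If the $Y_j$ are independent, centered and bounded by $a$, then $\|\sum_jY_j\|_{L^q}\lesssim(q\sum_j\mathbb EY_j^2)^{1/2}+qa$.

**(T2) Quadratic forms.** If $U$ has independent centered coordinates of sub-Gaussian norm at most $a$, the Hanson–Wright inequality [21, §6.2] gives
$$\Pr(\|QU\|^2>\mathbb E\|QU\|^2+1)\le2\exp\big(-c\min\{(a^2\|Q\|\|Q\|_F)^{-2},(a\|Q\|)^{-2}\}\big).$$
If $\mathbb Ee^{\langle v,y\rangle}\le e^{\|y\|^2/2}$ for all $y$, then $\Pr(\|Qv\|>\|Q\|_F+\sqrt{2u}\,\|Q\|)\le e^{-u}$ [22].

**(T3) Matrix norms.** Consider an $m\times m$ matrix with independent centered entries of variance $O(1)$. If the entries have sub-Gaussian norm $O(1)$, its norm is $O(\sqrt m)$ except with probability $2e^{-m}$ [21, §4.4]. If they are symmetric and bounded by $a$, the same holds except with probability $2me^{-cm/a^2}$ [23, Corollary 3.12].

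**(T4) Yurinskii's coupling** [24, Chapter 10]. Let $X_j\in\mathbb R^k$ be independent and centered, let $u>0$, and put $\Gamma=ku^{-3}\sum_j\mathbb E\|X_j\|^3$. There is a centered Gaussian $Y$ with the covariance of $\sum_jX_j$ such that
$$\Pr\big(\|\textstyle\sum_jX_j-Y\|>3u\big)\lesssim\Gamma(1+|\log\Gamma|/k).$$

**(T5) Matrix deviation** [21, §9.1]. Let $\tilde R$ be a Gaussian sketch, $S$ a bounded set and $\xi\sim\mathcal N(0,I)$. With probability at least $1-2e^{-u^2}$,
$$\sup_{g\in S}\big|\|\tilde Rg\|-\|g\|\big|\lesssim b^{-1/2}\Big(\mathbb E\sup_{g\in S}|\langle\xi,g\rangle|+u\sup_{g\in S}\|g\|\Big).$$

## D Analysis of Convergence

### D.1 One round

Each proof uses a potential $\psi:\mathbb R^N\to\mathbb R$ and a norm $\|\cdot\|_\psi$ such that
$$\psi(\hat y+e)\le\psi(\hat y)+\langle\nabla\psi(\hat y),e\rangle+\tfrac12\|e\|_\psi^2.$$
Write $\psi_t$ and $\nabla\psi_t$ for the values at $\hat y(\theta_t)$. Put $g_t=F^\top\nabla\psi_t$ and $\tilde g_t=\tilde R_tg_t$.

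**Lemma D.1.** *Suppose that the inequality in Theorem 1(c) holds in round $t$, and that for some $\eta_t>0$:*

* *(D1) $\|u_t+\eta_t\tilde g_t\|\le\eta_t\|\tilde g_t\|/4$;*
* *(D2) $\omega\|\nabla\psi_t\|_1\le\|\tilde g_t\|/10$;*
* *(D3) $8\eta_t\|F\tilde R_t^\top u+e\|_\psi^2\le\|u\|^2$ whenever $\|e\|_\infty\le\omega\|u\|$.*

*Then*
$$\psi_{t+1}\le\psi_t-\tfrac12\eta_t\|\tilde g_t\|^2,\qquad\|u_t\|\,\|\tilde g_t\|\le\tfrac52(\psi_t-\psi_{t+1}).\tag{9}$$

*Proof.* By (D1), $\|u_t\|\le\frac54\eta_t\|\tilde g_t\|$. The predictions change by $F\tilde R_t^\top u_t+e$ with $\|e\|_\infty\le\omega\|u_t\|$. Hence
$$\psi_{t+1}-\psi_t\le\langle\tilde g_t,u_t\rangle+\omega\|\nabla\psi_t\|_1\|u_t\|+\frac{\|u_t\|^2}{16\eta_t}\le\Big(-\frac34+\frac18+\frac{25}{256}\Big)\eta_t\|\tilde g_t\|^2.$$
Both claims follow. ∎

**The event.** We work on the events of Theorem 1 and of the relevant assumption. By (T5), except with a further probability $\delta$, we also have
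$$\|\tilde R_tF_i\|\lesssim1,\qquad\|\tilde g_t\|\ge\|g_t\|/2,\qquad\|\tilde R_tA_K\tilde R_t^\top\|\lesssim\lambda_K+\tau_K/b,\tag{10}$$
in the following sense. The first bound uses $S=\{F_i\}$. The third is needed only for Theorem 4, and uses the image of the unit ball under $A_K^{1/2}$. The second uses one of three sets.

* For fresh sketches, take $S=\{g_t\}$, which is independent of $\tilde R_t$.
* For a fixed sketch in Theorems 2 and 3, take the convex hull of the $\pm F_i$. Since $\|\nabla\psi_t\|_1\lesssim1$ there, $\|\tilde g_t\|\ge\|g_t\|-O(\sqrt{H/b})$. This gives the bound whenever $\|g_t\|\ge\sqrt{\mu\epsilon}$, respectively $\|g_t\|\ge\gamma$, which are the only cases used.
* For a fixed sketch in Theorem 4, take the unit sphere of the span of the $F_i$.

**The update.** Let $\ell'_{i,k}$ be the loss derivative for sample $i$ at the $k$-th local iterate of its client $c(i)$. Then
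$$u_t=-\eta_{\rm global}\eta_{\rm local}\sum_{k<K}\sum_iw_i\ell'_{i,k}\,R_t\nabla f_i(\theta_{c(i),k})+e_t,\qquad\|e_t\|\le\eta\omega\sqrt\epsilon/8,\tag{11}$$
where $e_t$ is the rounding error.

**The induction.** We prove (9) by induction on $t<\min\{t_\epsilon,T\}$, together with a lower bound on $\|\tilde g_t\|$. Each step has the same structure. The earlier rounds give $\sum_{t'<t}\|u_{t'}\|\le B/2$, so Theorem 1(a,b) applies in round $t$. We then verify (D1)–(D3) and $\|u_t\|\le B/2$. This makes Theorem 1(c) and Lemma D.1 available.

We use the following path bound twice. Suppose that $\psi_{t'}\ge\psi^*$ for all $t'$, and that $\|\tilde g_{t'}\|^2\ge\mu'(\psi_{t'}-\psi^*)$ for $t'<t$. Then (9) and $(x-y)/\sqrt x\le2(\sqrt x-\sqrt y)$ give
$$\sum_{t'<t}\|u_{t'}\|\le5\sqrt{(\psi_0-\psi^*)/\mu'}.\tag{12}$$

### D.2 Short local runs

**Proof of Theorem 2.** Take $\psi(\hat y)=\sum_iw_i\ell(y_i,\hat y_i)$, $\|e\|_\psi=\sqrt{c_s}\|e\|_\infty$ and $\eta_t=\eta$. The induction includes the bound
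$$\|\tilde g_t\|^2\ge\mu(\psi_t-\mathcal L^*)/4.\tag{13}$$
By (12), the earlier rounds have total length $O(\sqrt{\Delta/\mu})\le B/2$.

Theorem 1(a) gives $\|g_t-\nabla\mathcal L(\theta_t)/\alpha\|\lesssim\omega$. Since $\psi_t-\mathcal L^*>\epsilon$, the PL inequality and the choice of $\omega$ give $\|g_t\|^2\ge\mu(\psi_t-\mathcal L^*)$. With (10) this proves (13), and (D2) follows. The first bound in (10) gives (D3) when $\eta$ is a small constant.

By induction on $k$ and Theorem 1(a),
$$\alpha\|\theta_{c,k}-\theta_t\|\lesssim K\eta_{\rm local}\le\omega.$$
So the local iterates stay within $B/\alpha$ of $\theta_t$, the predictions move by $O(\omega)$, and $\ell'_{i,k}=\ell'_{i,0}+O(\omega)$. Theorem 1(b) and (11) now give $\|u_t+\eta\tilde g_t\|\lesssim\eta\omega$, which implies (D1). Also $\|u_t\|\lesssim1$, so $\|u_t\|\le B/2$.

By (9) and (13), the error contracts by a factor $1-\eta\mu/8$. ∎

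**Proof of Theorem 3.** Take $\psi(\hat y)=\log\sum_iw_ie^{-y_i\hat y_i}$. Its second derivative in a direction $e$ is a variance of the numbers $y_ie_i$, so we may take $\|e\|_\psi=\|e\|_\infty$. Put $\eta_t=\eta\mathcal L(\theta_t)/\hat{\mathcal L}_t\in[\eta/4,\eta]$.

We have $\|\nabla\psi_t\|_1=1$, and $-g_t$ is a convex combination of the $y_iF_i$. Therefore $\|g_t\|\ge\gamma$ and $\|\tilde g_t\|\ge\gamma/2$. This gives (D2), and (D3) holds as before. Since $\psi_0\lesssim\sqrt H$ and $\psi_t>\log\epsilon$, (9) bounds the length of the earlier rounds by $5(\psi_0-\psi_t)/\gamma\le B/2$.

We claim that no prediction moves by more than $\omega$ during a local run. While this holds, the local loss is at most $e\mathcal L_c(\theta_t)\le eC\mathcal L(\theta_t)$. Gradients of the $f_i$ have norm at most $2\varrho$ by Theorem 1(a). The next local iterate therefore satisfies
$$\alpha\|\theta_{c,k+1}-\theta_t\|\le2e\varrho K\eta_{\rm local}C\mathcal L(\theta_t)\le2e\varrho\eta\omega.$$
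It lies within $B/\alpha$ of $\theta_t$, and its predictions have moved by at most $4e\varrho^2\eta\omega\le\omega$. This proves the claim.

It follows that $\ell'_{i,k}=(1+O(\omega))\ell'_{i,0}$. Theorem 1(b) and (11) give $\|u_t+\eta_t\tilde g_t\|\lesssim\eta_t\omega$. Hence (D1) holds and $\|u_t\|\le B/2$. By (9), $\psi$ decreases by at least $\eta\gamma^2/32$. ∎

### D.3 Long local runs

**Proof of Theorem 4.** Let $r=\hat y-y$. Write $|r|_c$ for its root mean square on client $c$, and $|r|^2=\sum_iw_ir_i^2=2\mathcal L$. Define
$$S_c=I-\frac{F_{(c)}F_{(c)}^\top}{\varrho^2n_c},\qquad P=\operatorname{blockdiag}\Big(\frac1{\varrho^2Cn_c}\sum_{k<K}S_c^k\Big).$$
Since $0\preceq S_c\preceq I$, we have $\operatorname{diag}(w_i)\preceq\varrho^2P\preceq K\operatorname{diag}(w_i)$. Summing the geometric series gives $F^\top PF=A_K$.

Take $\psi=\frac12r^\top Pr$, $\|e\|_\psi^2=e^\top Pe$ and $\eta_t=\eta$. Then
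$$\mathcal L\le\varrho^2\psi\le K\mathcal L,\qquad\|e\|_\psi\le\sqrt K\|e\|_\infty,\qquad\|\nabla\psi\|_1\le\sqrt{2K\psi}.$$
The eigenvalues of $P^{1/2}FF^\top P^{1/2}$ are the nonzero eigenvalues of $A_K$. Thus $\|g_t\|^2\ge2\mu_K\psi_t$, and by (10),
$$\|\tilde g_t\|^2\ge\mu_K\psi_t/2.\tag{14}$$
This gives (D2). Next, $\|F\tilde R_t^\top u\|_\psi^2=u^\top\tilde R_tA_K\tilde R_t^\top u$ and $K\omega^2\le\lambda_K$, so (10) gives (D3). Since $\psi_0\lesssim KH$, (12) bounds the length of the earlier rounds by $B/2$.

Let $r_k$ be client $c$'s residual vector after $k$ local steps, and let $r$ be the full residual at $\theta_t$. Suppose that $\theta_{c,k}$ and $\theta_{c,k+1}$ lie within $B/\alpha$ of $\theta_t$. Integrating the gradient along the step and using Theorem 1(a), each entry of the kernel is perturbed by at most $3\varrho\omega$. Hence
$$r_{k+1}=(S_c+E_k)r_k,\qquad\|E_k\|\le3\omega.$$
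Since $\omega K$ is small, as long as the run stays in this ball,
$$|r_k|_c\le2|r|_c,\qquad|r_k-S_c^kr_0|_c\le6\omega k\,|r|_c.\tag{15}$$
The run does stay in the ball. Indeed, (15) up to step $k$ gives
$$\alpha\|\theta_{c,k+1}-\theta_t\|\lesssim K|r|_c\le K\sqrt C\,|r|\lesssim K\sqrt{CKH}\lesssim K^2\sqrt{H/\mu_K},$$
where we used $\psi_t\le\psi_0$ and $C\le N\le\tau_K/\mu_K\le K/\mu_K$.

In (11), replace $R_t\nabla f_i$ by $\tilde R_tF_i$, and $r_k$ by $S_c^kr_0$. The main term becomes $-\eta\tilde R_tF^\top Pr=-\eta\tilde g_t$. By Theorem 1(b), (15) and $|r|\ge\sqrt\epsilon$,
$$\|u_t+\eta\tilde g_t\|\lesssim\eta\omega K^2|r|\lesssim\eta\omega K^2\sqrt{\psi_t}.$$
With (14) and the choice of $\omega$, this is (D1).

Finally, (10) gives $\|\tilde g_t\|^2\lesssim\psi_t/\eta$. So $\|u_t\|\lesssim\sqrt{\eta\psi_t}\lesssim\sqrt{\psi_0/\mu_K}$, which is at most $B/2$. By (9) and (14), $\psi_{t+1}\le(1-\eta\mu_K/4)\psi_t$. The comparison between $\psi$ and $\mathcal L$ finishes the proof. ∎

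## E Communication Efficiency

**Proof of Theorem 5.** Apply the estimates of Appendix D to one client's part of (11). Its message has norm $O(1)$ in Theorems 2 and 3. In Theorem 4 it has norm $O(\eta B)=O(B^3)$, since $\eta\le1/\mu_K\le B^2$. Each coordinate of a message or of $u_t$ is a multiple of $\chi$, and so takes $O(\Lambda)$ bits. The scalar exchange in Theorem 3 also takes $O(\Lambda)$ bits, because its values lie between $\epsilon$ and $2C\mathcal L(\theta_0)$. The total is $O(bT\Lambda)$.

For the first column, take $b$ of order $\log(2NT/\delta)$ and satisfy the first condition in (1) by the choice of $\alpha$. The quantities $B,\omega,T,\Lambda$ do not depend on $\alpha$ or $m$. In regression we may assume $\lambda_K\le\tau_K$, and then
$$bT=\tilde O\big((b\lambda_K+\tau_K)/\mu_K\big)=\tilde O(\tau_K/\mu_K).$$

For the second column, $b=\tilde O(B^2\omega^{-2/\nu})$ satisfies (1) and the additional conditions for a fixed sketch. Multiplying by $T$ gives the entries.

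Under the last hypothesis,
$$(1-1/e)\,\Pi_c\preceq I-(I-H_c/\varrho^2)^K\preceq\Pi_c.$$
So we may take $\tau_K\le N/C$ and $\mu_K=(1-1/e)\vartheta/C$. ∎

**Proof of Proposition 2.** The lower bounds follow from the standard counting argument. Draw the labels uniformly. Condition on all other randomness and on the labels known to the party. At most $2^n$ outputs are then possible, and $N'\ge N/2$ labels are still uniform.

In (a), each output succeeds with probability at most $2^{-N'}$. In (b), success places those labels in a ball of radius $\sqrt{2N\epsilon}\le\sqrt{4N'\epsilon}$. A ball of radius $a$ in $\mathbb R^{N'}$ has volume at most $(2\pi ea^2/N')^{N'/2}$, so each output succeeds with probability at most $(2\pi e\epsilon)^{N'/2}$. A union bound over the outputs proves both claims.

For the instances, take $L=1$, $\phi=\tanh$, a fixed $\sigma_0$, a uniformly random unit vector $v_0$, and linearly independent unit inputs $a_i^0$. As $m\to\infty$,
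$$\langle F_i,F_j\rangle\to\mathbb E\big[\tanh\langle g,a_i^0\rangle\tanh\langle g,a_j^0\rangle\big],\qquad g\sim\mathcal N(0,\sigma_0^2I).$$
The limit vanishes for orthogonal inputs. It is positive definite, because the Gaussians $\langle g,a_i^0\rangle$ have a joint density.

For orthonormal inputs the limit is a positive multiple of $I$. For large $m$, with high probability, the minimum-norm solution of $F\theta=y$ then has norm $O(\sqrt N)$ for every $y\in\{\pm1\}^N$. Hence every labeling has margin $\gamma\gtrsim N^{-1/2}$.

Now move two inputs of one client, within the plane they span, to distance $\iota>0$ from each other. The limiting kernel is still block diagonal across clients. So the nonzero eigenvalues of $\sum_c\Pi_c$ tend to one, and $\vartheta=1/2$ is valid for large $m$. The limiting kernel has trace of order $N$ and smallest eigenvalue $O(\iota^2)$. Hence $\tau_1/\mu_1\gtrsim N/\iota^2$, which is unbounded as $\iota\to0$. ∎
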